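# Learning a Matching Hidden in a Known Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matching is hidden in a known graph $G$ with $m\ge1$ edges, and a query reveals whether a chosen set of vertices contains an edge of the matching. We ask how the number of queries needed by a deterministic algorithm depends on $G$. For nonadaptive algorithms we determine this number up to a logarithmic factor, for every $G$. It lies between $\Omega(\sigma)$ and $O(\sigma\log(2m/\sigma))$, where $\sigma$ is the minimum weight of a fractional cover of the edges of $G$ by induced stars. The lower bound gives the correct order for almost all graphs, and the upper bound gives the correct order for all balanced complete multipartite graphs. With two rounds, the counting bound can be attained up to an absolute constant factor for every $G$. For the complete graph this yields a (non-explicit) deterministic 2-round algorithm with an optimal $O(n\log n)$ queries, improving the $O(n^{3/2})$ bound of Alon, Beigel, Kasif, Rudich and Sudakov.

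## 1 Introduction

In the gap-closing stage of genome sequencing, one has to discover which pairs of primers react, given that each primer reacts with at most one other. An experiment pools several primers and shows whether a reaction takes place. Alon, Beigel, Kasif, Rudich and Sudakov [2] modeled this as learning a hidden matching on $n$ vertices. They proved that $\Theta(n^2)$ experiments are needed if all of them are fixed in advance. They also used the fact that $O(n\log n)$ such experiments suffice when a bipartition of the matching is known. Thus excluding half of the pairs can reduce the cost from quadratic to nearly linear. Which exclusions help, and by how much?

Let $G=(V,E)$ be the known graph of pairs that have not been excluded. An unknown matching $M\subseteq E$, of arbitrary size, is to be identified. A *query* is any set $F\subseteq V$, and it is *positive* if it contains an edge of $M$. Let $q_k(G)$ be the smallest worst-case number of queries of a deterministic algorithm that identifies $M$ in $k$ rounds. In particular, $q_1(G)$ is the smallest size of a family of queries on which distinct matchings of $G$ give distinct answers.

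An *induced star* consists of a center $v$ and the edges from $v$ to an independent set of its neighbors. Induced stars make convenient queries, since their answers depend only on the partner of the center. Let $\sigma(G)$ be the minimum total weight of a nonnegative weighting of the induced stars in which the stars containing any given edge have total weight at least 1. For example, $\sigma(K_n)=\binom n2$ and $\sigma(K_{n,n})=n$. Our main result says that in no graph can arbitrary queries do much better than induced stars.

**Theorem 1.1** *For every graph $G$ with $m\ge1$ edges,*
$$10^{-4}\,\sigma(G)\ \le\ q_1(G)\ \le\ 20\,\sigma(G)\log\frac{2m}{\sigma(G)}.$$

The main part is the lower bound, proved in Sections 3 and 4. It implies that in a claw-free graph, pooling saves at most a constant factor over testing every edge separately. We also deduce that $q_1(G)=\Theta(\sigma(G))=\Theta(n^2/\log n)$ for almost all graphs on $n$ vertices.

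Let $Z(G)$ be the number of matchings of $G$, including the empty one. Every algorithm needs at least $\log Z(G)$ queries, and one might guess that $q_1(G)=\Theta(\sigma(G)+\log Z(G))$. This is false. In Section 5 we determine the order of $q_1$ for the graphs that interpolate between the two cases considered in [2].

**Theorem 1.2** *If $G$ is the complete $r$-partite graph with classes of size $t$, where $r\ge2$ and $t\ge1$, then*
$$q_1(G)=\Theta\big(r^2t\log(t+1)\big).$$

This matches the upper bound of Theorem 1.1. For $r=t=\sqrt n$ it is of order $n^{3/2}\log n$, whereas $\sigma(G)+\log Z(G)=O(n^{3/2})$.

In Section 6 we show that once a second round is allowed, only the number of matchings matters.

**Theorem 1.3** *For every graph $G$ with at least one edge, $q_2(G)=\Theta(\log Z(G))$. In particular, $q_2(K_n)=\Theta(n\log n)$.*

The bounds in [2] are $q_2(K_n)\le(\frac54+o(1))n^{3/2}$ and $q_k(K_n)\le n^{1+1/(2(k-1))}\,\mathrm{polylog}\,n$ for fixed $k\ge3$. That paper asks for better deterministic $k$-round algorithms or for lower bounds. Theorem 1.3 settles the number of queries, up to a constant factor, for every $k\ge2$. The algorithms in [2] are explicit, whereas our first round is obtained by the probabilistic method.

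All implied constants are absolute, and $\log$ denotes the logarithm to base 2.

## 2 Related Work

The closest work is [2], where it is shown that $\frac{49}{153}\binom n2\le q_1(K_n)\le(\frac12+o(1))\binom n2$. General graphs $G$ appear there as a tool for the upper bound, with queries restricted to cliques of $G$. We take from [2] the notion of a sparse family, the plan of choosing edges one at a time without increasing a weight, and the final double counting. In $K_n$ a uniformly random pair from a smallest set is a suitable edge on average. This argument is unavailable in a general graph, where two large sets may meet in a large independent set. Lemma 3.2 replaces it.

Fully adaptive search for several defective edges of a known graph was studied by Johann [9]. Kameli [10] gave upper bounds for finding one hidden copy of a given subgraph nonadaptively. Group testing with an arbitrary known family of possible defective sets is treated in [6, 8]. There every set of items may be tested, while here a tested set of edges must be induced by a set of vertices. Hidden stars and cliques in $K_n$ are considered in [3], and the task of finding just one hidden edge in [11]. We know of no earlier estimate of $q_1(G)$ that is nearly tight for all $G$.

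For ordinary group testing, De Bonis, Gąsieniec and Vaccaro [7] attained the counting bound, up to a constant factor, in two deterministic rounds. Our first round is a variant of their selectors. No such result holds for arbitrary hidden graphs with a given number of edges, by a lower bound of Abasi and Bshouty [1]. Eliminating pairs by random queries and treating vertices of high degree separately is used in [1, 5]. Coloring the surviving pairs before a binary search is used in [2].

## 3 Sparse families in a graph

Fix $G$. For $A\subseteq V$ write $\sigma(A)=\sigma(G[A])$, which is 0 if $A$ is independent. This function is nondecreasing in $A$. By linear programming duality, $\sigma(A)$ is the maximum of $\sum_e y_e$ over the nonnegative weightings $y$ of the edges of $G[A]$ that give every induced star weight at most 1. We call a maximizer an *optimal weighting* of $A$. Its restriction to a subset of $A$ is feasible for that subset.

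Define the *weight* of $A$ by
$$w(A)=\frac1{1+\sigma(A)}.$$
The weight of a family, in which repetitions are allowed, is the sum of the weights of its members. A family is *sparse* if some matching of $G$ has an edge inside each member. Such a matching can always be chosen inside the union of the family.

**Lemma 3.1** *Let $A'=A\setminus\{u,v\}$. Let $y$ be an optimal weighting of $A$, and let $d(x)$ be the total $y$-weight of the edges at $x$. Then*
$$w(A')\le5w(A)\qquad\text{and}\qquad w(A')-w(A)\le5w(A)^2\big(d(u)+d(v)\big).$$

**Proof:** A star contains at most one edge of any matching, so a maximal matching of $G[A']$ has at most $\sigma(A')$ edges. Hence $G[A']$ can be properly colored with at most $2\sigma(A')+1$ colors. The edges from $u$ to $A'$ are covered by one induced star per color, and so are those from $v$. Allowing one more star for $uv$, we get $\sigma(A)\le5\sigma(A')+3$, which gives the first inequality.

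Restricting $y$ shows that $\sigma(A)-\sigma(A')\le d(u)+d(v)$. The second inequality follows, since $w(A')-w(A)=(\sigma(A)-\sigma(A'))\,w(A)w(A')$. □

The next lemma is the key step. If no edge lies in many members of a family, then intersections of members span few edges. We use these intersections to cover one member cheaply by induced stars.

**Lemma 3.2** *Let $R$ be a random set that is chosen to be $A_i$ with probability $\pi_i>0$, for $1\le i\le k$. Suppose there are numbers $z_v\ge0$ with $\sum_v z_v\le10$ such that*
$$\Pr[u,v\in R]\le z_u+z_v\quad\text{for every edge }uv. \tag{1}$$
*Then $\pi_i\,\sigma(A_i)\le1620$ for some $i$.*

**Proof:** For $v\in\bigcup A_i$ put $r_v=\Pr[v\in R]$ and $b_v=z_v/r_v$. The expectation of $\sum_{v\in R}b_v$ is at most 10. We may therefore fix $A=A_i$ with $\sum_{v\in A}b_v\le10$. Let
$$\theta=\pi_i,\qquad C=\{v\in A: z_v\ge\theta/2\}.$$
Then $|C|\le20/\theta$. By (1), every edge $uv$ inside $A$ has $z_u+z_v\ge\theta$, so $A\setminus C$ is independent. The edges between $C$ and $A\setminus C$ are thus covered by $|C|$ induced stars.

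To cover the edges inside $C$, order $C$ by nonincreasing $b_v$. At most $10/b_v$ vertices precede $v$. Form a random set $T$ by keeping each $v\in C\cap R$, independently, with probability
$$\rho_v=\frac{\theta}{80z_v}\le\frac1{40}.$$
Let $I$ consist of the vertices of $T$ that have no earlier neighbor in $T$. This is an independent set.

For adjacent $u,v\in C$, both $\rho_uz_u=\theta/80$ and $\rho_uz_v$ are at most $z_v/40$. Hence
$$\Pr[u,v\in T]\le\rho_u\rho_v(z_u+z_v)\le\rho_vz_v/20,$$
and so
$$\Pr[v\in I]\ \ge\ \rho_vr_v-\frac{10}{b_v}\cdot\frac{\rho_vz_v}{20}\ =\ \frac{\rho_vr_v}2\ =\ \frac{\theta}{160\,b_v}.$$
Call the last quantity $p_v$. It is nondecreasing along our order.

For each $v\in C$ and each possible value $J$ of $I$, give weight $\Pr[I=J]/p_v$ to the star joining $v$ to its neighbors in $J$. An edge $vu$ in which $v$ precedes $u$ receives weight at least $p_u/p_v\ge1$. The total weight used is $\sum_{v\in C}1/p_v\le1600/\theta$. Altogether $\sigma(A)\le1620/\theta$. □

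**Lemma 3.3** *In every graph, every family of weight less than $1/1621$ is sparse.*

**Proof:** We use induction on the number of members, the empty family being sparse. Let $A_1,\dots,A_k$ have total weight $\Phi<1/1621$. Let $d_i(v)$ be the weighted degree of $v$ in an optimal weighting of $A_i$, with $d_i(v)=0$ for $v\notin A_i$. Set
$$\pi_i=\frac{w(A_i)}{\Phi},\qquad z_v=5\sum_i\pi_i\,w(A_i)\,d_i(v).$$
Since $\sum_vd_i(v)=2\sigma(A_i)$, we have $\sum_vz_v\le10$. For every $i$,
$$\pi_i\,\sigma(A_i)=\frac1\Phi-\pi_i>1620.$$
By Lemma 3.2, some edge $uv$ violates (1). In particular, it lies inside at least one member.

Discard the members containing $uv$, and delete $u$ and $v$ from the others. By Lemma 3.1, the new family has weight at most
$$\Phi\big(1-\Pr[u,v\in R]+z_u+z_v\big)<\Phi.$$
By induction, a matching avoiding $u$ and $v$ has an edge in each of its members. Adding $uv$ completes the proof. □

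## 4 The proof of the main result for one round

**Proof of Theorem 1.1, lower bound:** Let $\mathcal F$ distinguish all matchings of $G$, and let $e$ be an edge. The family of sets $F\setminus e$, where $e\subseteq F\in\mathcal F$, is not sparse. Otherwise some matching $M$ avoiding the ends of $e$ would make all these queries positive, and $M$ and $M\cup\{e\}$ would give the same answers. By Lemmas 3.3 and 3.1,
$$\sum_{F\in\mathcal F,\ F\supseteq e}w(F)\ge\frac1{5\cdot1621}>10^{-4}.$$
Take an optimal weighting $y$ of $V$, multiply by $y_e$, and sum over $e$. This gives
$$10^{-4}\sigma(G)\le\sum_{F\in\mathcal F}w(F)\sum_{e\subseteq F}y_e\le\sum_{F\in\mathcal F}w(F)\sigma(F)\le|\mathcal F|.\qquad\square$$

The argument applies even if only the parity of $|M|$ is to be determined.

**Proof of Theorem 1.1, upper bound:** Write $\sigma=\sigma(G)$, so that $1\le\sigma\le m$, and let $s=\lceil m/\sigma\rceil$. We first modify an optimal fractional cover.

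Orient each edge away from an end whose stars give it weight at least $1/2$. Delete from each star the edges oriented toward its center, and double all weights. By moving weight from stars to their substars, arrange that every edge has weight exactly 1. Finally, cut each star with $j$ edges into $\lceil j/s\rceil$ stars with at most $s$ edges each. The resulting cover has total weight $\tau\le2\sigma+m/s\le3\sigma$, and all stars containing a given edge have the same center.

Draw $N=\lceil24\sigma\ln s\rceil$ independent samples as follows. Choose a star with probability proportional to its weight, keep its center, and keep each leaf with probability $1/2$. A given edge $e$ lies in a sample with probability $1/(2\tau)$.

Call $e$ *resolved* if it lies in some sample and no other edge lies in all the samples containing $e$. Given that $e$ lies in exactly $j\ge0$ samples, it is unresolved with probability at most $s2^{-j}$. Averaging over $j$,
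$$\Pr[e\text{ is unresolved}]\le s\Big(1-\frac1{4\tau}\Big)^N\le\frac1s.$$
Fix samples that leave at most $m/s\le\sigma$ edges unresolved. Query all samples and all unresolved edges.

A resolved edge belongs to $M$ exactly when all samples containing it are positive, because their common center lies in at most one edge of $M$. So these queries identify $M$. Their number is at most $24\sigma\ln s+1+\sigma\le20\sigma\log(2m/\sigma)$. □

**Corollary 4.1** *(i) If $G$ has $m$ edges and no induced star with more than $s$ edges, then $m/(10^4s)\le q_1(G)\le m$.*

*(ii) With probability tending to 1, the random graph $G=G(n,1/2)$ has $q_1(G)=\Theta(\sigma(G))=\Theta(n^2/\log n)$.*

**Proof:** Part (i) holds because $\sigma(G)\ge m/s$. In (ii), with high probability $m\ge n^2/5$ and all independent sets have size $O(\log n)$. Hence $\sigma(G)=\Omega(n^2/\log n)$.

For the upper bound, place the vertices in a square grid of side $\lceil\sqrt n\rceil$. The graph $G(k,1/2)$ has chromatic number $O(k/\log k)$ with probability $1-o(1/k)$ (see [4]). So with high probability every row and every column splits into $O(\sqrt n/\log n)$ independent sets. Query $I\cup\{v\}$ for each of these $O(n/\log n)$ sets $I$ and each vertex $v$. The answers give the row and the column of the partner of $v$, if it has one. □

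## 5 Complete multipartite graphs

In this section $G$ is complete $r$-partite, with classes $V_1,\dots,V_r$ of size $t$ and $m=\binom r2t^2$ edges. For a set $F$, call the sets $F\cap V_i$ its *pieces*, and write $a_i=|F\cap V_i|$. Then
$$\sigma(F)=\sum_{i<j}\min(a_i,a_j). \tag{2}$$
Indeed, the edges between two pieces are covered by stars centered in the smaller one. Conversely, giving these edges weight $1/\max(a_i,a_j)$ is feasible, since the leaves of an induced star lie in one class.

Put $\ell=\log t$. Call $F$ *wide* if $\sigma(F)>\ell^2$, and *narrow* otherwise. Given too few queries, we will find a 4-cycle whose two perfect matchings cannot be told apart in the presence of suitable other edges. The following two lemmas are used for the wide queries.

**Lemma 5.1** *If $t$ is large enough and $F$ is wide, then $\sum_{i<j}\min(a_ia_j,t)\le3t\,\sigma(F)/\ell$.*

**Proof:** If $\min(a_i,a_j)\ge\ell$ or $\max(a_i,a_j)\le t/\ell$, the corresponding term is at most $(t/\ell)\min(a_i,a_j)$. By (2), these terms contribute at most $t\sigma(F)/\ell$.

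The other terms contribute at most $\beta st$, where $\beta$ pieces are larger than $t/\ell$ and $s$ nonempty pieces are smaller than $\ell$. Assume $\beta,s\ge1$. By (2), $\sigma(F)\ge\binom{s+1}2\ge s^2/2$. Also $\sigma(F)\ge\beta^2\ell^2$. For $\beta=1$ this holds because $F$ is wide, and for $\beta\ge2$ because $\sigma(F)\ge\binom\beta2t/\ell$. Multiplying the two bounds gives $\beta s\le\sqrt2\,\sigma(F)/\ell$. □

**Lemma 5.2** *If $U$ contains each vertex independently with probability $1/7$, and $\sigma(F)>0$, then $\mathbb E\,w(F\cap U)\le245/\sigma(F)$.*

**Proof:** Let $y$ be an optimal weighting of $F$. For every $U$ we have $\sum_{e\subseteq F\cap U}y_e\,w(F\cap U)\le1$. Taking expectations,
$$\frac1{49}\sum_{e\subseteq F}y_e\,\mathbb E\,w\big((F\cap U)\cup e\big)\le1.$$
By Lemma 3.1 and monotonicity, $w((F\cap U)\cup e)\ge w(F\cap U)/5$. The lemma follows. □

**Proof of Theorem 1.2:** By (2), $\sigma(G)=\binom r2t$. Theorem 1.1 therefore gives the upper bound, and also the lower bound for bounded $t$.

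Let $\varepsilon>0$ be a small absolute constant and let $t$ be large. Consider a family of $q\le\varepsilon r^2t\ell$ queries, so that $qt/\ell\le4\varepsilon m$. We construct two matchings that it does not distinguish. Below, $o(1)$ refers to $t\to\infty$, uniformly in $r$.

Give each vertex one of the seven labels $X,Y,U,1,2,3,4$, uniformly and independently. We also write $X,Y,U$ for the sets of vertices with these labels. For each pair $\{i,j\}$, choose an independent uniformly random perfect matching between $V_i$ and $V_j$, and let $M_{ij}$ consist of its edges inside $Y$.

*Wide queries.* For an edge $e$ between $V_i$ and $V_j$, let $\Lambda(e)$ be the sum of $w(F\cap U)$ over the wide queries $F$ that contain $e$ but no edge of $M_{ij}$.

Fix $F$, and suppose $1\le a_i\le a_j$. Expose the partners of $\lceil a_i/2\rceil$ vertices of $F\cap V_i$ one at a time, together with the labels of both ends. Whatever the history, each step finds an edge of $M_{ij}$ inside $F$ with probability at least $a_j/(98t)$. So $F$ contains no edge of $M_{ij}$ with probability at most $\exp(-a_ia_j/(196t))$.

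The conditional probability of this event given $U$ is increasing in $U$, while $w(F\cap U)$ is decreasing. By Harris's inequality (see [4]), an increasing and a decreasing function of independent bits have nonpositive covariance. Lemmas 5.2 and 5.1 now give
$$\mathbb E\sum_e\Lambda(e)\le\sum_{F\text{ wide}}\frac{245}{\sigma(F)}\sum_{i<j}a_ia_j\exp\Big(-\frac{a_ia_j}{196t}\Big)=O(qt/\ell)=O(\varepsilon m). \tag{3}$$

*Narrow queries.* For each narrow query fix a *main class*, in which it has a largest piece. By (2), at most $\ell^2$ of its vertices lie outside that class. Let $\mathcal N_j$ be the set of narrow queries with main class $V_j$, and put $h=\lfloor\ell/32\rfloor$.

For each $j$ and each $k\in\{1,2,3,4\}$, run the following separate process. Start with all members of $\mathcal N_j$ unassigned, and scan $V\setminus V_j$ in a fixed order. On reaching $v$, let $L_{jk}(v)$ be the list of unassigned members that contain $v$. If $v$ has label $k$, assign to it the first $\min(h,|L_{jk}(v)|)$ of them, and call $v$ their *$k$-helper*.

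Put $L_j(v)=\bigcup_kL_{jk}(v)$. By construction,
$$\text{a member of }\mathcal N_j\setminus L_j(v)\text{ that contains }v\text{ has a }k\text{-helper for every }k. \tag{4}$$
Say that $v$ is *$j$-busy* if $|L_{jk}(v)|>h$ for some $k$. At most $|\mathcal N_j|/h$ vertices of label $k$ have $|L_{jk}(v)|>h$. Moreover, $L_{jk}(v)$ is independent of the label of $v$. Hence the expected number of $j$-busy vertices is at most $28|\mathcal N_j|/h$.

For a helper $x$ of members of $\mathcal N_j$, call two vertices of $X\cap V_j$ *$x$-twins* if they belong to exactly the same members of $\mathcal N_j$ assigned to $x$. This equivalence relation has at most $2^h$ classes. So at most $2^h\sqrt t$ vertices of $X\cap V_j$ have fewer than $\sqrt t$ $x$-twins.

*Choosing a 4-cycle.* Call an edge *bad* if, for one of the two ways of naming its ends $v\in V_i$ and $u\in V_j$, one of the following holds.

1. $\Lambda(vu)\ge1/(4\cdot1621)$.
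2. The edge lies in a narrow query whose main class is neither $V_i$ nor $V_j$.
3. The vertex $v$ is $j$-busy.
4. The vertex $v$ lies in more than $\ell^4$ members of $\mathcal N_j$.
5. We have $u\in X$, and some member of $\mathcal N_j$ containing $v$ has a helper $x$ for which $u$ has fewer than $\sqrt t$ $x$-twins.

By (3), the expected number of edges of type 1 is $O(\varepsilon m)$. For type 3 it is at most $28qt/h=O(\varepsilon m)$. There are at most $q\ell^4=o(m)$ edges of type 2, and at most $qt/\ell^2=o(m)$ of type 4. A pair $(v,j)$ that does not satisfy condition 4 gives rise to at most $4\ell^42^h\sqrt t=o(t)$ edges of type 5, for a total of $o(m)$.

Call an edge *good* if it lies inside $X$ and is not bad. The expected number of edges inside $X$ is $m/49$. For small $\varepsilon$ and large $t$, we can thus fix the random choices so that at least $m/50$ edges are good. Fix classes $V_i,V_j$ joined by at least $t^2/50$ good edges.

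Color each good edge $vu$, with $v\in V_i$ and $u\in V_j$, by two binary strings padded to length $4h$. The first records which members of $L_j(v)$ contain $u$, and the second records which members of $L_i(u)$ contain $v$. There are at most $2^{8h}\le t^{1/4}$ colors, so some color appears on at least $t^{7/4}/50$ edges.

A graph on $2t$ vertices without a 4-cycle has $O(t^{3/2})$ edges [12]. Hence there is a monochromatic 4-cycle of good edges, with vertices $v_1,v_2\in V_i$ and $v_3,v_4\in V_j$. Since it is monochromatic,
$$\text{each member of }L_j(v_1)\cup L_j(v_2)\text{ contains both or neither of }v_3,v_4, \tag{5}$$
and the symmetric statement holds for the other side.

*The two matchings.* Let $M$ be the union of the following three matchings.

- The matching $M_{ij}$, which lies inside $Y$.
- A matching inside $U$ that has an edge in every wide query containing an edge of the cycle but no edge of $M_{ij}$. It exists by Lemma 3.3, since no edge of the cycle is of type 1.
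- A matching of helpers. For $k=3,4$, match each $k$-helper $x$ of a member of $\mathcal N_j$ containing $v_1$ or $v_2$ to an $x$-twin of $v_k$. For $k=1,2$, do the same with the members of $\mathcal N_i$ containing $v_3$ or $v_4$.

In the third matching each helper has a single requirement, since it has a single label. There are at most $8\ell^4$ helpers, and each has at least $\sqrt t$ possible partners in $X$. So the partners can be chosen distinct and off the cycle. The labels ensure that $M$ is a matching disjoint from the cycle.

Suppose a query $F$ distinguishes $M\cup\{v_1v_3,v_2v_4\}$ from $M\cup\{v_1v_4,v_2v_3\}$. Then $F$ contains no edge of $M$, and it contains a cycle edge $v_av_k$ with $a\le2<k$. Hence $F$ is narrow. As this edge is not of type 2, we may assume by symmetry that $F\in\mathcal N_j$.

If $F\in L_j(v_a)$, then by (5) it contains $v_a,v_3,v_4$, and it is positive for both matchings. Otherwise, by (4), $F$ has a $k$-helper $x\in F$. The partner of $x$ is an $x$-twin of $v_k$, so it also lies in $F$, and $F$ contains an edge of $M$. Both cases are contradictions. □

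## 6 Deterministic 2-round algorithms

We use nonadaptive binary search, as in [2]. Suppose a set $I$ contains no edge of $M$, and $v\notin I$. Label $I$ by distinct nonzero binary strings, and for each position query $v$ together with the vertices having a 1 there. These $\lceil\log(1+|I|)\rceil$ queries find the partner of $v$ in $I$, or show that there is none.

The first round below may leave many pairs undecided. Its purpose is to leave a set of pairs that can be handled by few binary searches.

**Lemma 6.1** *Let $k,D\ge1$ be integers, and let $H$ be a graph of maximum degree at most $D$. Let $W$ be a set of at most $k^2$ vertices such that $H-W$ has maximum degree at most $k$. For a matching $M$ hidden in $H$, the edges of $M$ that meet $W$ can be found in two deterministic rounds with $O(k^2\log(1+D))$ queries.*

**Proof:** Let $E_W$ be the set of edges meeting $W$, and let $B$ be the set of the remaining edges. Call $(N,J)$ a *configuration* if $N\subseteq E_W$ is a matching and $J\subseteq E_W\setminus N$ has exactly $k^2$ edges and maximum degree at most $k$. Note that $|N|\le k^2$. The number of configurations is at most
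$$(1+D)^{k^2}\binom{k^2D}{k^2}\le(1+D)^{3k^2}.$$

Let $R$ contain each vertex independently with probability $p=1/(8k)$. Obtain $Q$ from $R$ by deleting both ends of every edge of $B$ inside $R$. Thus $Q$ contains no edge of $B$.

Fix a configuration. For $e\in J$, consider the event that $R$ contains $e$, no other edge of $J\cup N$, and no edge of $B$ touching $e$. At most $3k$ other edges of $J\cup N\cup B$ touch $e$, and $|J\cup N|\le2k^2$. So this event has probability at least
$$p^2(1-3kp-2k^2p^2)\ge p^2/2.$$
These $k^2$ events are disjoint. Therefore, with probability at least $1/128$, the set $Q$ contains an edge of $J$ and no edge of $N$. By the union bound, there are $\lceil400k^2\ln(1+D)\rceil$ sets $Q$ such that for every configuration, one of them has this property. These sets form the first round.

Let $\Gamma$ consist of the edges of $E_W$ that lie in no negative query, and let $N=M\cap E_W$. Then $N\subseteq\Gamma$. By the choice of the queries, $\Gamma\setminus N$ has no subgraph with $k^2$ edges and maximum degree at most $k$.

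Choose a maximal subgraph $\Gamma_0\subseteq\Gamma$ of maximum degree at most $k$. It has fewer than $k^2+|N|\le2k^2$ edges. The set $S$ of its vertices of degree $k$ therefore has size less than $4k$. By maximality, every edge of $\Gamma\setminus\Gamma_0$ meets $S$.

It follows that every edge of $M$ avoiding $S$ belongs to $\Gamma_0\cup B$, a known graph of maximum degree at most $2k$. Coloring this graph splits $V(H)\setminus S$ into $2k+1$ classes, none of which contains an edge of $M$.

In the second round, query every edge of $\Gamma_0$ and every pair inside $S$. Also, for each $v\in S$ and each color class, run a binary search among the neighbors of $v$ in that class. This decides every edge of $\Gamma$, using at most
$$2k^2+8k^2+4k(2k+1)\lceil\log(1+D)\rceil$$
queries. □

Taking $H=K_n$, $W=V$, $k=\lceil\sqrt n\rceil$ and $D=n$ already gives $q_2(K_n)=O(n\log n)$. For general graphs we need to relate the degrees to $Z(G)$.

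**Lemma 6.2** *There are graphs $G=G_1,G_2,\dots,G_{s+1}$, the last of them edgeless, such that $G_{i+1}=G_i-\{u_i,v_i\}$ for an edge $u_iv_i$ of $G_i$, and the maximum degrees $d_i$ of the graphs $G_i$ satisfy*
$$\sum_{i=1}^s\log(1+d_i)\le\log Z(G).$$

**Proof:** Let $v_i$ have maximum degree in $G_i$. Then
$$Z(G_i)=Z(G_i-v_i)+\sum_{u}Z(G_i-\{u,v_i\}),$$
where $u$ ranges over the $d_i$ neighbors of $v_i$. Choose $u_i$ to minimize the summand. Each of the $1+d_i$ terms on the right is at least $Z(G_{i+1})$, so $Z(G_i)\ge(1+d_i)Z(G_{i+1})$. □

If $G$ is triangle-free, we can run binary searches from $u_i$ and $v_i$ over their neighborhoods in $G_i$, all at once. Thus for such graphs a single round suffices: $\log Z(G)\le q_1(G)\le4\log Z(G)$.

**Proof of Theorem 1.3:** The lower bound is the counting bound. For the upper bound, apply Lemma 6.2 and let $C=\{u_1,v_1,\dots,u_s,v_s\}$. Then $|C|\le2\log Z(G)$, and $V\setminus C$ is independent. Each of $u_i,v_i$ has at most $d_i$ neighbors outside $C$. Binary searches therefore find all edges of $M$ leaving $C$, with at most $4\log Z(G)$ queries.

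To handle $G[C]$, define a decreasing sequence by $D_0=|C|$ and $D_{j+1}=\lfloor D_j^{1/4}\rfloor$, except that the value 1 is followed by a final 0. Let $W_j$ be the union of the pairs $\{u_i,v_i\}$ with
$$D_{j+1}<\min(d_i,|C|)\le D_j.$$
For these pairs $d_i\ge D_j^{1/4}$, so $\log(1+D_j)\le4\log(1+d_i)$.

Since the $d_i$ are nonincreasing, the graph $H_j=G[W_j\cup W_{j+1}\cup\cdots]$ has maximum degree at most $D_j$, and $H_j-W_j$ has maximum degree at most $D_{j+1}$. Every edge of $G[C]$ lies in $H_j$ and meets $W_j$ for some $j$.

Apply Lemma 6.1 in parallel to all $(H_j,W_j)$ with $W_j\neq\emptyset$, taking $k=\max(\lceil\sqrt{|W_j|}\rceil,D_{j+1})$. As $D_{j+1}\le D_j/2$, the number of queries is
$$O\Big(\sum_j\big(|W_j|+\sqrt{D_j}\big)\log(1+D_j)\Big)=O\Big(\sum_i\log(1+d_i)+|C|\Big)=O(\log Z(G)).\qquad\square$$

## 7 Open Problems

- All queries in the upper bound of Theorem 1.1 are induced stars, so restricting a nonadaptive algorithm to induced stars costs at most a logarithmic factor. Does it cost only a constant factor in every graph? The results above show this for triangle-free graphs, claw-free graphs, balanced complete multipartite graphs, and almost all graphs.
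- Construct explicitly a deterministic 2-round algorithm for $K_n$ with $O(n\log n)$ queries.
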